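\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
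\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{On the trade-off between state and resistive dimensions of linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine all pairs $(n,r)$ for which the port trajectories of a given finite-dimensional, linear, time-invariant geometric port-Hamiltonian (pH) system can be reproduced by such a system with $n$ states and $r$ resistive ports. Indefinite Hamiltonians are admitted throughout, and neither controllability nor regularity is assumed. The two dimensions cannot always be minimized together. The least $n$ is a convex function of $r$, and we compute its decrements from the spectral zeros of the system by means of a generic bilinear form. Every finite non-increasing sequence of positive integers occurs as the sequence of non-zero decrements.
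\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) modeling decomposes a physical system into elements that store energy, elements that dissipate it, and a lossless network which joins these elements to each other and to the environment. Many such decompositions look the same from the outside. It is therefore natural to ask how many elements of each kind are required.

Linear pH systems can be written in two ways. The geometric formulation \cite{vdSM18,vdSM22} consists of a Dirac structure $\cD$, a Lagrange structure $\cL\subset\K^n\times\K^n$ and a maximal resistive structure $\cR\subset\K^r\times\K^r$. The descriptor formulation \cite{BMXZ18} is a structured differential-algebraic equation. Gernandt, Philipp, Preuster and Schaller \cite{GPPS23} gave conversions in both directions, see also \cite{FR26} for Hilbert spaces. Their conversions preserve the port trajectories and put no sign condition on $\cL$, but they increase the dimensions. One of them turns resistive variables into descriptor states, and the other creates a resistive port for every state. The authors point out that the resulting resistive structure may be unnecessarily large.

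In this paper we ask whether one kind of element can actually replace the other: \emph{if the port trajectories are prescribed, how many states does an additional resistive port save?} The answer need not be zero. Consider a unit resistor whose output is disturbed by the free motion of a linearized inverted pendulum,
\begin{equation}\label{e:intro}
y=u+\xi,\qquad \ddot\xi=\xi .
\end{equation}
As we shall see, these trajectories $(u,y)$ are generated by geometric pH systems with $(n,r)=(3,1)$ and with $(n,r)=(2,2)$, but by none with $(n,r)=(2,1)$.

Classical network synthesis shows no such effect. A positive real transfer function has a realization which minimizes the numbers of reactive and of resistive elements simultaneously \cite{AV73}. Transfer functions, however, ignore uncontrollable trajectories like $\xi$ in \eqref{e:intro}.

Passive behaviors were characterized without controllability assumptions by Hughes \cite{Hug17}, and minimal realizations of uncontrollable reciprocal behaviors were studied in \cite{Hug18}. For indefinite energy, the existence of a storage function was investigated in \cite{CWB03,PB08} under additional hypotheses. Willems \cite{Wil04} observed that such a function may have to depend on unobservable states. We refer to \cite{HB21} for a survey. To our knowledge, the dependence of $n$ on $r$ has not been considered in this literature.

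Our main result, Theorem~\ref{t:main}, gives this dependence for every geometric pH system over $\R$ or $\C$, with the solution concept of \cite{GPPS23} and with indefinite Hamiltonians admitted. The attainable pairs are those with
\begin{equation}\label{e:intro2}
r\ge\rho\qquad\text{and}\qquad n\ge n_0+\sum_{j>r-\rho}d_j ,
\end{equation}
where $\rho$, $n_0$ and $d_1\ge d_2\ge\dots\ge0$ are computed from the equations for the port variables. The contribution lies in the last term. We reduce the problem to a minimization over rectangular spectral factors, and then to one over nested pairs of invariant subspaces. The latter is solved for all $r$ at once by a single generic bilinear form (Theorem~\ref{t:module}). If the port variables are subject to no extra smoothness condition, we also obtain the smallest pH descriptor system with $Q=I$ for each bound on the rank of its dissipation matrix.

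Section~\ref{s:prelim} collects algebraic tools, and Section~\ref{s:two} introduces two descriptions of port behaviors. These are linked by spectral factors in Section~\ref{s:factors}. Formula \eqref{e:intro2} is proved in Section~\ref{s:trade}, and Section~\ref{s:concl} lists some remaining questions.

\section{Preliminaries from polynomial linear algebra}\label{s:prelim}
\noindent\textbf{Notation:} The field $\K$ is $\R$ or $\C$, and $A^*$ is the conjugate transpose of $A$. For a rational matrix $X$ we set $X^\star(s)=X(-\bar s)^*$. Trajectories are defined on $[0,\infty)$, and $\partial$ is the distributional derivative on $(0,\infty)$. A distribution is called continuous if it is given by a continuous function on $[0,\infty)$. The \emph{zeros} of a matrix $X\in\K[s]^{m\times q}$ of rank $m$ are the complex zeros of the greatest common divisor of its $m\times m$ minors. Their number, with multiplicities, is
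\[
\mu(X)=\dim\big(\K[s]^m/X\K[s]^q\big).
\]

A \emph{finite module} is a $\K[s]$-module $\cC$ of finite dimension over $\K$. In other words, it is a vector space with a linear map, the multiplication by $s$, and its submodules are the invariant subspaces. Let $d_1(\cC)\ge d_2(\cC)\ge\dots$ be the degrees of the invariant polynomials of this map, followed by zeros. Then
\begin{equation}\label{e:tau}
\tau_t(\cC):=\sum_{j>t}d_j(\cC)=\min\{\dim\cC/\cG:\ \cG\subset\cC\text{ is generated by $t$ elements}\}.
\end{equation}
Indeed, the value $\tau_t(\cC)$ is attained by the $t$ largest cyclic summands. Conversely, let $\cG$ have $t$ generators and let $f$ be irreducible. Then $\cG\cap f^i\cC$ also has $t$ generators. Hence passing to $\cC/\cG$ lowers the number of elementary divisors divisible by $f^{i+1}$ by at most $t$, and summation over $f$ and $i\geq 0$ gives \eqref{e:tau}. The dual space $\cC^\vee=\operatorname{Hom}_\K(\cC,\K)$ is a module under the transposed map. It is isomorphic to $\cC$, since every matrix is similar to its transpose.

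We use the following standard facts, see \cite{You61,Yak70} for (i) and \cite{Kai80,PW98} for (ii) and (iii).

\begin{prop}\label{p:std}\hfill
\begin{itemize}
\item[\rm(i)] If $\Pi\in\K[s]^{m\times m}$ satisfies $\det\Pi\ne0$ and $\Pi(i\omega)\ge0$ for all $\omega\in\R$, then $\Pi=\Phi\Phi^\star$ for some $\Phi\in\K[s]^{m\times m}$.
\item[\rm(ii)] Let $\Delta,\Gamma$ be polynomial matrices such that $\det\Delta\neq0$ and $\Delta^{-1}\Gamma$ is proper. Then the continuous solutions of $\Delta(\partial)b=\Gamma(\partial)v$ are the continuous input-output pairs of an observable system
\begin{equation}\label{e:ode}
\dot x=A_ox+B_ov,\qquad b=C_ox+D_ov .
\end{equation}
Every observable system arises from such a pair $(\Delta,\Gamma)$. Its order is $\deg\det\Delta$, its transfer function is $\Delta^{-1}\Gamma$, and its reachable subspace has codimension $\mu([\Delta,\Gamma])$.
\item[\rm(iii)] In {\rm(ii)}, the smooth solutions determine $[\Delta,\Gamma]$ up to a unimodular left factor.
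\end{itemize}
\end{prop}

The next lemma is a version of the classical characterization of lossless systems, cf.\ \cite{Wil72}. We include the argument because the system need not be controllable.

\begin{lem}\label{l:lyap}
Let \eqref{e:ode} be observable with a transfer function $\Theta$ such that $\Theta\Theta^\star=I$. Then there is $Z=Z^*$ with
\begin{equation}\label{e:lyap}
A_oZ+ZA_o^*+B_oB_o^*=0,\qquad C_oZ+D_oB_o^*=0,\qquad D_oD_o^*=I,
\end{equation}
and $\ker Z$ is the orthogonal complement $\cK$ of the reachable subspace.
\end{lem}
\begin{proof}
The system $\dot\xi=A_o^*\xi+C_o^*w$, $\eta=B_o^*\xi+D_o^*w$ is controllable. By Plancherel's theorem, $\int(\|w\|^2-\|\eta\|^2)$ vanishes along its compactly supported trajectories. The integral along a trajectory from $0$ to $\xi_0$ thus depends only on $\xi_0$. Choosing the steering control linear in $\xi_0$, we see that it is a Hermitian form $\xi_0^*Z\xi_0$. Now $\ddt\xi^*Z\xi=\|w\|^2-\|\eta\|^2$ is \eqref{e:lyap}.

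The space $\cK$ is the largest $A_o^*$-invariant subspace of $\ker B_o^*$. If $Z\xi=0$, the first equation in \eqref{e:lyap} gives $B_o^*\xi=0$ and then $ZA_o^*\xi=0$. Hence $\ker Z\subset\cK$. Conversely, \eqref{e:lyap} shows that $Z\cK$ is an $A_o$-invariant subspace of $\ker C_o$, so $Z\cK=\{0\}$.
\end{proof}

\section{Two descriptions of port behaviors}\label{s:two}
Subsection~\ref{ss:geo} describes port trajectories by means of internal variables, and Subsection~\ref{ss:poly} does so without them. In both we use the wave variables
\[
a=\tfrac1{\sqrt2}(u+y),\qquad b=\tfrac1{\sqrt2}(u-y),\qquad\text{for which}\quad \|a\|^2-\|b\|^2=2\Re\ip yu .
\]

\subsection{Port behaviors of pH systems}\label{ss:geo}
A $k$-dimensional subspace of $\K^k\times\K^k$ is a \emph{Dirac structure} if $\Re\ip fe=0$ for all its elements $(f,e)$. It is a \emph{Lagrange structure} if $\ip{f_1}{e_2}=\ip{e_1}{f_2}$ for any two of its elements. A Lagrange structure on which $\ip fe\le0$ is \emph{maximal resistive}.

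\begin{defn}[\cite{vdSM22,GPPS23}]
A \emph{geometric pH system of size $(n,r)$} with $m$ ports consists of a Dirac structure $\cD\subset\K^{n+r+m}\times\K^{n+r+m}$, a Lagrange structure $\cL\subset\K^n\times\K^n$ and a maximal resistive structure $\cR\subset\K^r\times\K^r$. Its \emph{port behavior} is the set of all continuous $(u,y)$ such that
\[
(-\dot x,f_R,y,e_L,e_R,u)\in\cD,\qquad (x,e_L)\in\cL,\qquad (f_R,e_R)\in\cR
\]
holds on $[0,\infty)$ for some $x\in C^1$ and some continuous $e_L,f_R,e_R$.
\end{defn}

The pH descriptor systems of \cite{GPPS23} with $Q=I$ can be written as
\begin{equation}\label{e:desc}
\begin{bmatrix}-\ddt E_0z_0\\ y\end{bmatrix}=(W+J)\begin{bmatrix}z_0\\u\end{bmatrix},\qquad E_0=E_0^*,\quad J=-J^*,\quad W=W^*\ge0 .
\end{equation}
We shall mostly work with the \emph{scattering form}
\begin{equation}\label{e:scat}
\ddt Ez=Az+Bv,\qquad b=V(v-B^*z),\qquad v=\begin{bmatrix}a\\0\end{bmatrix}\in\K^{m+r},
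\end{equation}
whose coefficients are required to satisfy
\begin{equation}\label{e:struct}
E=E^*,\qquad A+A^*+BB^*=0,\qquad VV^*=I_m .
\end{equation}
Solutions are continuous, with $E_0z_0\in C^1$ and $Ez\in C^1$, respectively. The port behavior is again the set of the resulting pairs $(u,y)$.

\begin{lem}\label{l:forms}
For a set $\fB$ and integers $n,r\ge0$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\fB$ is the port behavior of a geometric pH system of size $(n,r)$;
\item[\rm(ii)] $\fB$ is the port behavior of a system \eqref{e:desc} with $\rank E_0\le n$ and $\rank W\le r$;
\item[\rm(iii)] $\fB$ is the port behavior of a system \eqref{e:scat}, \eqref{e:struct} with $\rank E\le n$.
\end{itemize}
In {\rm(iii)} the pencil $sE-A$ can be chosen regular.
\end{lem}
\begin{proof}
(i)$\Rightarrow$(ii) is the construction in \cite[Section~4.1]{GPPS23}. There, $E_0$ and $W$ vanish outside diagonal blocks of order $n$ and $r$, respectively.

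(ii)$\Rightarrow$(iii). Write $2W=FF^*$, where $F$ has $r$ columns, and put $z=(z_0,u)$,
\[
E=\diag(E_0,0),\quad A=-W-J-\diag(0,I_m),\quad B=\left[\begin{bmatrix}0\\ \sqrt2 I_m\end{bmatrix},\,F\right],\quad V=[-I_m,0].
\]

(iii)$\Rightarrow$(i). We may assume $\rank E=n$, since decoupled states can be added to a geometric system. Write $E=PLP^*$ with $P^*P=I_n$ and $L=L^*$, and complete $V$ by $r$ rows $V_1$ to a unitary matrix. Put $a_R=(e_R+f_R)/\sqrt2$, $b_R=(e_R-f_R)/\sqrt2$ and $v=(a,a_R)$. Let $\cD$ consist of all $(f,f_R,y,e,e_R,u)$ for which there is $z$ with
\[
-Pf=Az+Bv,\qquad e=P^*z,\qquad b=V(v-B^*z),\qquad b_R=V_1(v-B^*z).
\]
By \eqref{e:struct},
\begin{equation}\label{e:power}
2\Re\ip fe=\|v-B^*z\|^2-\|v\|^2=-2\Re\ip yu-2\Re\ip{f_R}{e_R}.
\end{equation}
So the total power vanishes on $\cD$, which makes the map $\cD\to\K^{n+m+r}$ with values $(e+f,v)$ injective. It is also surjective. Indeed, taking real parts shows $\ker(PP^*-A^*)\subset\ker P^*\cap\ker B^*$. Hence $(PP^*-A)z=Pg+Bv$ is solvable for all $g,v$, and we can take $f=g-P^*z$. Thus $\cD$ is a Dirac structure. Let $\cL=\{(Le,e):e\in\K^n\}$, and let $\cR$ be given by $a_R=0$. As $z$ can be chosen to depend linearly on the element of $\cD$, the port behaviors coincide.

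Finally, suppose that $(sE-A)\zeta(s)=0$ for a polynomial $\zeta(s)=\sum_{j=0}^d\zeta_js^j\neq0$, that is,
\[
A\zeta_0=0,\qquad A\zeta_j=E\zeta_{j-1}\quad(1\le j\le d),\qquad E\zeta_d=0 .
\]
Let $\cX_1$ be the span of the $\zeta_j$ and $\cX_3=E\cX_1=A\cX_1$. For imaginary $s$ we have $0=2\Re\zeta(s)^*(sE-A)\zeta(s)=\|B^*\zeta(s)\|^2$. Hence $B^*=0$ and $A^*=-A$ on $\cX_1$. For real $s,s'$ it follows that $(s+s')\zeta(s')^*E\zeta(s)=\zeta(s')^*(A+A^*)\zeta(s)=0$, so $\cX_1\perp\cX_3$. With $\cX_2=(\cX_1\oplus\cX_3)^\perp$ we obtain
\[
E=\begin{bmatrix}0&0&E_{13}\\0&E_{22}&E_{23}\\E_{31}&E_{32}&E_{33}\end{bmatrix},\qquad
A=\begin{bmatrix}0&0&A_{13}\\0&A_{22}&A_{23}\\A_{31}&A_{32}&A_{33}\end{bmatrix},\qquad
B=\begin{bmatrix}0\\B_2\\B_3\end{bmatrix},
\]
where $E_{31}$ has a right inverse $E_{31}^\dagger$. Along a solution, the functions $\varphi_j=\zeta_j^*Ez$ satisfy $\varphi_d=0$ and $\dot\varphi_j=-\varphi_{j-1}$. They all vanish, so $z_3=0$, and $z_2$ solves \eqref{e:scat} with the coefficients $E_{22},A_{22},B_2,V$. Conversely, given such a $z_2$, put $z_3=0$ and $z_1=E_{31}^\dagger(w-E_{32}z_2)$. The third block row becomes a linear ordinary differential equation for $w$ and has a $C^1$ solution. The smaller system therefore has the same port behavior. It satisfies \eqref{e:struct} and $\rank E_{22}\le\rank E$, and finitely many such steps lead to a regular pencil.
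\end{proof}

\subsection{Polynomial description of port behaviors}\label{ss:poly}
Eliminating continuous internal variables may leave smoothness conditions on the remaining ones, cf.\ \cite{Pol97}. For example, a unit resistor in parallel with the capacitances $1$ and $-1$ enforces $y=u\in C^1$. The matrix $M$ below accounts for this.

\begin{defn}
Let $U,Y\in\K[s]^{m\times m}$, let $M(s)=\sum_jM_js^j$ be a polynomial matrix with $m$ columns, and put
\[
\Delta=U+Y,\qquad \Pi=2(UY^\star+YU^\star)=\Delta\Delta^\star-(Y-U)(Y-U)^\star .
\]
The triple $(U,Y,M)$ is \emph{admissible} if $[U,Y]$ has rank $m$ and $\Pi(i\omega)\ge0$ for all $\omega\in\R$. We then set
\[
\fB(U,Y,M)=\{(u,y)\text{ continuous}:\ U(\partial)u=Y(\partial)y,\ \ M(\partial)a\text{ is continuous}\}
\]
and $\delta(M)=\rank\,[M_{i+j+1}]_{i,j\ge0}$. A \emph{spectral factor} is a polynomial matrix $\Phi$, of any width, with $\Phi\Phi^\star=\Pi$.
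\end{defn}

The differential equation can be written as $\Delta(\partial)b=(Y-U)(\partial)a$. Since $\Pi(i\omega)\geq0$, a left null vector of $\Delta(i\omega)$ annihilates $[U,Y](i\omega)$. Thus $\det\Delta\neq0$. Moreover, $\Delta^{-1}(Y-U)$ is contractive on the imaginary axis and hence proper, so Proposition~\ref{p:std} applies. The zeros of $[U,Y]$ are the uncontrollable modes.

\begin{lem}\label{l:inv}
The set $\fB(U,Y,M)$ determines $\delta(M)$, and it determines $[U,Y]$ up to a unimodular left factor.
\end{lem}
\begin{proof}
The second claim is Proposition~\ref{p:std}(iii). By Proposition~\ref{p:std}(ii), the behavior also determines the space $\cA$ of continuous $a$ for which $M(\partial)a$ is continuous. Let $\varphi$ be a continuous scalar function which is not $C^1$ on $(0,\infty)$, and let $\varphi_j$ be its $j$-fold integral. For a finitely supported sequence $g=(g_j)_{j\geq0}$ in $\K^m$ and $a_g=\sum_jg_j\varphi_j$ we have
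\[
M(\partial)a_g=\sum_{i\ge0}\Big(\sum_{j\geq 0}M_{i+j+1}g_j\Big)\partial^{i+1}\varphi+\text{a continuous function}.
\]
If $p$ is a non-constant scalar polynomial, then $p(\partial)\varphi$ is not continuous. Hence $\delta(M)$ is the codimension of $\{g:a_g\in\cA\}$.
\end{proof}

\section{Correspondence between pH systems and spectral factors}\label{s:factors}
In this section we show that choosing a pH system with $r$ resistive ports amounts to choosing a spectral factor with $r$ columns, and that each zero of $[U,Y,\Phi]$ costs one state. The underlying idea of viewing the resistors as terminations of a lossless system is that of Darlington synthesis, cf.\ \cite{AV73}.

\subsection{From geometric pH to spectral factors}
\begin{thm}\label{t:ana}
The port behavior of a geometric pH system of size $(n,r)$ equals $\fB(U,Y,M)$ for some admissible triple. For every such triple there is a spectral factor $\Phi\in\K[s]^{m\times r}$ with
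\begin{equation}\label{e:count}
n\ge\deg\det\Delta+2\delta(M)+\mu([U,Y,\Phi]).
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{l:inv} it suffices to find one triple and one factor. Take a scattering form with $\rank E\le n$ and regular pencil. There are invertible matrices $S=\left[\begin{smallmatrix}S_1\\S_2\end{smallmatrix}\right]$ and $T=[T_1,T_2]$ with
\[
S(sE-A)T=\diag(sI-A_f,\,sH-I),\qquad H\text{ nilpotent}.
\]
Let $B_a$ consist of the first $m$ columns of $B$, and put $M_j=-T_2H^jS_2B_a$. The solutions of the state equation in \eqref{e:scat} are
\[
z=T_1z_1+M(\partial)a,\qquad \dot z_1=A_fz_1+S_1Bv,
\]
subject to the continuity of $M(\partial)a$. Here $z_1=S_1Ez$.

By \eqref{e:struct}, the function $I-B^*(sE-A)^{-1}B$ is unitary on the imaginary axis. In particular it is proper, which gives
\begin{equation}\label{e:BM}
B^*M_j=0\quad\text{and hence}\quad A^*M_j=-AM_j\qquad(j\ge1).
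\end{equation}
Thus $b$ is the output of an ordinary state-space system with state $z_1$, input $v$ and transfer function $\Theta=V(I-B^*(sE-A)^{-1}B)$, and $\Theta\Theta^\star=I$. Let \eqref{e:ode} be its observable quotient, with state $x=Oz_1\in\K^\ell$ and $O$ surjective. Write the associated polynomial pair as $\Delta=U+Y$, $\Gamma=[Y-U,\Phi]$. Then $\Phi\Phi^\star=\Pi$, the triple $(U,Y,M)$ is admissible, and the port behavior is $\fB(U,Y,M)$. Moreover, $\ell=\deg\det\Delta$, and the orthogonal complement $\cK$ of the reachable subspace has dimension $k=\mu([U,Y,\Phi])$.

It remains to estimate $\rank E$. Put $\Lambda=(OS_1)^*$, so that
\[
x=\Lambda^*Ez,\qquad A^*\Lambda=E\Lambda A_o^*,\qquad B^*\Lambda=B_o^* .
\]
For $\xi\in\cK$ the function $z(t)=\Lambda e^{-tA_o^*}\xi$ satisfies $B^*z=0$ and $E\dot z=-A^*z=Az$. It solves \eqref{e:scat} with $a=b=0$, so $x=0$ by observability. Together with $S_1ET_2=0$ this shows
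\begin{equation}\label{e:orth1}
\Lambda^*E\Lambda\cK=\{0\},\qquad \Lambda^*EM_j=0\quad(j\ge0).
\end{equation}
Next, $EM_j=AM_{j+1}$ and \eqref{e:BM} imply $M_j^*E=-M_{j+1}^*A$ for $j\ge0$. Therefore $M_j^*ET_1=-M_{j+1}^*ET_1A_f$, and downward induction gives $M_j^*ET_1=0$. Since $AM_0=ET_1S_1B_a-B_a$, the same identities yield
\begin{equation}\label{e:orth2}
M_i^*EM_j=(-1)^{j+1}M_{i+j+1}^*AM_0=0\qquad(i,j\ge0).
\end{equation}

Let $\cM$ be the span of the columns of all $M_j$. Every block row of $[M_{i+j+1}]$ is a left multiple of the first one, so $\dim E\cM=\rank[M_1,M_2,\dots]=\delta(M)$. Furthermore, $T_1^*E\Lambda=O^*$ is injective, whereas $T_1^*E\cM=\{0\}$. Modulo $\ker E$, the spaces $\ran\Lambda+\cM$ and $\Lambda\cK+\cM$ thus have dimensions $\ell+\delta(M)$ and $k+\delta(M)$. By \eqref{e:orth1} and \eqref{e:orth2} they are orthogonal with respect to the non-degenerate form which $E$ induces on the quotient by $\ker E$. Hence $\rank E\ge\ell+k+2\delta(M)$.
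\end{proof}

\subsection{From spectral factors to geometric pH}
\begin{thm}\label{t:syn}
Let $(U,Y,M)$ be admissible, let $\Phi\in\K[s]^{m\times r}$ be a spectral factor, and let $n$ satisfy \eqref{e:count}. Then $\fB(U,Y,M)$ is the port behavior of a geometric pH system of size $(n,r)$.
\end{thm}
\begin{proof}
Put $\Gamma=[Y-U,\Phi]$. The function $\Theta=\Delta^{-1}\Gamma$ satisfies $\Theta\Theta^\star=I$ and is therefore proper. Take the observable system \eqref{e:ode} associated with $(\Delta,\Gamma)$ and the matrix $Z$ of Lemma~\ref{l:lyap}. Let the columns of $K$ be a basis of $\ker Z$; there are $\mu([U,Y,\Phi])$ of them. With $F=-K^*C_o^*D_o$ define
\begin{equation}\label{e:first}
E_1=\begin{bmatrix}Z&K\\K^*&0\end{bmatrix},\quad
A_1=\begin{bmatrix}A_oZ&A_oK\\-K^*A_o^*-FB_o^*&-\frac12FF^*\end{bmatrix},\quad
B_1=\begin{bmatrix}B_o\\F\end{bmatrix},\quad V=D_o .
\end{equation}
By \eqref{e:lyap}, these matrices satisfy \eqref{e:struct} and $-VB_1^*=C_o[Z,K]$. The matrix $E_1$ is invertible. In the coordinates $(x,x')=E_1z$, system \eqref{e:scat} consists of \eqref{e:ode} and an ordinary differential equation for $x'$, and $x'$ influences neither $x$ nor $b$. Its port behavior is thus $\fB(U,Y,0)$.

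To impose the smoothness condition, consider the shift $(\sigma p)(s)=(p(s)-p(0))/s$ on polynomial rows. Let the rows of $\hat M$ be a basis of the $\K$-span of the rows of $M,\sigma M,\sigma^2M,\dots$ Then $\sigma\hat M=H\hat M$ for a nilpotent matrix $H$ of rank $\delta(M)$. With $G=-\hat M(0)$ we have $(sH-I)\hat M=G$, so the only distributional solution of $\partial H\eta=\eta+Ga$ is $\eta=\hat M(\partial)a$. If $a$ and $p(\partial)a$ are continuous, then so is $(\sigma p)(\partial)a$. Hence $\eta$ is continuous if and only if $M(\partial)a$ is. Now put
\[
E_2=\begin{bmatrix}0&H^*\\H&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&-I\\I&-\frac12GG^*\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&0\\G&0\end{bmatrix},
\]
\[
E=\begin{bmatrix}E_1&0\\0&E_2\end{bmatrix},\qquad
A=\begin{bmatrix}A_1&-B_1B_2^*\\0&A_2\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix}.
\]
Again \eqref{e:struct} holds. If $(\eta,\psi)$ denotes the added state, then $\ddt H^*\psi=-\psi$ forces $\psi=0$. What remains is the system given by \eqref{e:first} together with $\ddt H\eta=\eta+Ga$. So the port behavior is $\fB(U,Y,M)$. Since $\rank E$ is the right-hand side of \eqref{e:count}, Lemma~\ref{l:forms} completes the proof.
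\end{proof}

\section{Trade-off between the two dimensions}\label{s:trade}
We now minimize $\mu([U,Y,\Phi])$ over all spectral factors of given width. Fix an admissible triple, and let $\rho$ be the rank of $\Pi$ over $\K(s)$. After multiplying $[U,Y]$ from the left by a unimodular matrix, we may assume
\begin{equation}\label{e:norm}
\Pi=\diag(\Pi_1,0),\qquad \Pi_1\in\K[s]^{\rho\times\rho},\quad\det\Pi_1\ne0 .
\end{equation}
Let $h$ be the number of zeros of $[U,Y]$ on the imaginary axis plus the number of zeros off this axis of the matrix formed by its last $m-\rho$ rows.

The spectral zeros and the uncontrollable modes are encoded in the finite modules
\[
\cT=\K[s]^\rho/\Pi_1\K[s]^\rho,\qquad \cN=\K[s]^m/[U,Y]\K[s]^{2m}.
\]
As $\Pi=2[U,Y][Y,U]^\star$, the map $v\mapsto(v,0)$ induces a homomorphism $\pi:\cT\to\cN$. For any finite module, the subscripts $+,0,-$ denote its spectral subspaces for the open right half-plane, the imaginary axis and the open left half-plane.

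For $v,w\in\cT$ let $[v,w]$ be the coefficient of $s^{-1}$ in the expansion of $w^\star\Pi_1^{-1}v$ at infinity. This is a well-defined non-degenerate skew-Hermitian form, and $[pv,w]=[v,p^\star w]$ for $p\in\K[s]$. It therefore puts $\cT_+$ in duality with $\cT_-$ and $\cT_0$ with itself, and it vanishes on the other pairs of spectral subspaces. Writing $\perp$ for orthogonality with respect to this form, we define the submodules
\[
\cU=\cT_+\cap\ker\pi,\qquad \cV=\cT_+\cap(\ker\pi)^\perp .
\]
A $\K$-bilinear form $\beta$ on $\cT_+$ is \emph{invariant} if $\beta(sw,v)=\beta(w,sv)$. For such a form we consider the submodule
\begin{equation}\label{e:Vb}
\cV_\beta=\{v\in\cV:\ \beta(w,v)=0\text{ for all }w\in\cU\}.
\end{equation}

\begin{thm}\label{t:main}
Let $(U,Y,M)$ be admissible and normalized as in \eqref{e:norm}. The numbers $d_j=d_j(\cV_\beta)$ are constant on a non-empty Zariski open subset of the space of invariant forms. With these generic values, $\fB(U,Y,M)$ is the port behavior of a geometric pH system of size $(n,r)$ if and only if
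\[
r\ge\rho\qquad\text{and}\qquad n\ge n(r):=\deg\det(U+Y)+2\delta(M)+h+\sum_{j>r-\rho}d_j .
\]
\end{thm}

By Theorem~\ref{t:ana} this covers every geometric pH system. If a matrix $T$ represents multiplication by $s$ on $\cT_+$, the invariant forms are the solutions $X$ of $T^\top X=XT$. Almost every solution thus yields the whole function $n(\cdot)$. The proof occupies the next two subsections.

\subsection{From spectral factors to pairs of submodules}
By \eqref{e:norm}, the last $m-\rho$ rows of a spectral factor $\Phi$ vanish. The remaining rows form a matrix $\Phi_1$ with $\Phi_1\Phi_1^\star=\Pi_1$, which has $r\ge\rho$ columns. We put
\[
\cS(\Phi_1)=\Phi_1\K[s]^r/\Pi_1\K[s]^\rho\subset\cT .
\]
A pair of submodules $\cS'\subset\cS''$ is called a \emph{$t$-pair} if $\cS''/\cS'$ can be generated by $t$ elements. For $t=0$, the next lemma is a form of the classical correspondence between square factors and invariant subspaces, cf.\ \cite{Wil71,GLR82}.

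\begin{lem}\label{l:pairs}
As $\Phi_1$ ranges over the factors of $\Pi_1$ with $\rho+t$ columns, the pair
\[
\cS'=\cT_+\cap\cS(\Phi_1)^\perp,\qquad \cS''=\cT_+\cap\cS(\Phi_1)
\]
ranges exactly over the $t$-pairs in $\cT_+$. Moreover,
\begin{equation}\label{e:cost}
\mu([U,Y,\Phi])=h+\dim\cT_+/(\cS''+\cU)+\dim(\cS'\cap\cV).
\end{equation}
\end{lem}
\begin{proof}
Let $\cS=\cS(\Phi_1)$ and $r=\rho+t$. The class of $v$ belongs to $\cS^\perp$ if and only if $w=\Phi_1^\star\Pi_1^{-1}v$ is a polynomial, and then $v=\Phi_1w$. Hence $\cS^\perp$ is the image under $\Phi_1$ of $\cW=\K[s]^r\cap\Phi_1^\star\K(s)^\rho$. In particular, $\cS^\perp\subset\cS$. The module $\K[s]^r/\cW$ is torsion-free of rank $t$, hence free, and it maps onto $\cS/\cS^\perp$. So $\cS/\cS^\perp$ has $t$ generators, and the same holds for its summand $\cS''/\cS'$.

For the converse let first $t=0$, so that $\cS'=\cS''$ is any submodule of $\cT_+$. A square factor $\Phi_0$ of $\Pi_1$ exists by Proposition~\ref{p:std}(i), and we have just seen that $\cS(\Phi_0)=\cS(\Phi_0)^\perp$. Consequently
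\[
\cS=\cS''\oplus\cS(\Phi_0)_0\oplus\big(\cT_-\cap(\cS'')^\perp\big)
\]
satisfies $\cS=\cS^\perp$. Its preimage in $\K[s]^\rho$ is $\Psi\K[s]^\rho$ for a square matrix $\Psi$ with $\deg\det\Psi=\dim\cT/\cS=\frac12\deg\det\Pi_1$. Thus $\Omega=\Psi^\star\Pi_1^{-1}\Psi$ is a polynomial matrix with constant non-zero determinant, and it is positive on the imaginary axis. Write $\Omega^{-1}=XX^\star$ with a square polynomial matrix $X$, which must be unimodular. Then $\Phi_1=\Psi X$ is a factor of $\Pi_1$ with $\cS(\Phi_1)=\cS$.

For general $t$, write $\cS''/\cS'\cong\bigoplus_{i=1}^t\K[s]/(p_i)$, where $p_i=1$ is allowed. Consider
\[
\tilde\Pi=\diag(\Pi_1,p_1p_1^\star,\dots,p_tp_t^\star).
\]
The zeros of the $p_i$ lie in the open right half-plane, so the module $\tilde\cT$ of $\tilde\Pi$ satisfies $\tilde\cT_+=\cT_+\oplus\cH$ with $\cH\cong\cS''/\cS'$. Choose a homomorphism $\gamma:\cS''\to\cH$ with kernel $\cS'$. By the case $t=0$, there is a square factor of $\tilde\Pi$ whose module $\tilde\cS=\tilde\cS^\perp$ has the graph of $\gamma$ as its part $\tilde\cS_+$. Let $\Phi_1$ consist of the first $\rho$ rows of this factor. Then $\Phi_1\Phi_1^\star=\Pi_1$, and $\cS(\Phi_1)$ is the projection of $\tilde\cS$ to $\cT$. Hence $\cS(\Phi_1)^\perp=\{v:(v,0)\in\tilde\cS\}$. Intersecting these two modules with $\cT_+$ gives $\cS''$ and $\ker\gamma=\cS'$.

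To prove \eqref{e:cost}, note that $\mu([U,Y,\Phi])=\dim\cN/\pi(\cS)$ for $\cS=\cS(\Phi_1)$. Since $\Delta^{-1}\Phi$ is bounded on the imaginary axis, $p\Delta^{-1}\Phi$ is a polynomial for some $p\in\K[s]$ without imaginary zeros. So $p$ annihilates $\pi(\cS)$, which implies $\pi(\cS_0)=\{0\}$. Therefore
\[
\dim\cN/\pi(\cS)=\dim\cN/\pi(\cT_+\oplus\cT_-)+\dim\cT_+/(\cS''+\cU)+\dim\cT_-/\big(\cS_-+(\ker\pi)_-\big).
\]
The first term equals $h$, because $\cN/\pi(\cT)$ is the cokernel of the last $m-\rho$ rows of $[U,Y]$. By the duality of $\cT_+$ and $\cT_-$, the last term equals $\dim(\cS'\cap\cV)$.
\end{proof}

\subsection{From pairs of submodules to a generic form}
The last two terms in \eqref{e:cost} compete, since one favors large submodules and the other small ones. To balance them we need a splitting lemma. Its proof is the Laplace expansion argument familiar from valuated matroids, cf.\ \cite{Mur00}. In this subsection, angle brackets denote generated submodules.

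\begin{lem}\label{l:split}
Let $\cC_1,\cC_2$ be finite modules annihilated by a power of an irreducible polynomial $f$. For finitely many elements $(x_i,y_i)\in\cC_1\oplus\cC_2$ there is a set $I$ of indices with
\[
\dim\langle(x_i,y_i):\text{all }i\rangle\le\dim\langle x_i:i\in I\rangle+\dim\langle y_i:i\notin I\rangle .
\]
\end{lem}
\begin{proof}
Let $\cO$ be the ring of rational functions whose denominators are prime to $f$. For a rational matrix $X$ with $N$ rows, let $\nu(X)$ be the largest pole order at $f$ of a minor of any size, the empty minor being $1$. The columns of $X$ generate a submodule of $(\K(s)/\cO)^N$ of dimension $\nu(X)\deg f$. This is clear for diagonal $X$, and it follows in general from the Smith form over $\cO$ and the Cauchy--Binet formula.

Embed $\cC_1$ and $\cC_2$ in powers of $\K(s)/\cO$, and lift the given elements to the columns of $X=\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$. Expand a minor of pole order $\nu(X)$ along its rows from $X_1$. Each term is, up to sign, a product of minors of $X_1$ and $X_2$ with disjoint sets of columns. One term has pole order at least $\nu(X)$, and we let $I$ be the set of columns of its first factor.
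\end{proof}

The following result is the key step. It holds for any finite module in place of $\cT_+$.

\begin{thm}\label{t:module}
Let $\cU,\cV$ be submodules of a finite module $\cZ$, and define $\cV_\beta$ by \eqref{e:Vb} for invariant forms $\beta$ on $\cZ$. For all $\beta$ in a non-empty Zariski open set and all $t\ge0$,
\[
\min_{t\text{-pairs }\cS'\subset\cS''\subset\cZ}\Big(\dim\cZ/(\cS''+\cU)+\dim(\cS'\cap\cV)\Big)=\tau_t(\cV_\beta).
\]
\end{thm}
\begin{proof}
Invariant forms correspond to homomorphisms $\theta:\cZ\to\cZ^\vee$ via $\theta w=\beta(w,\cdot)$. Let $p:\cZ\to\cZ/\cU$ be the quotient map and $q:\cZ^\vee\to\cV^\vee$ the restriction map. Put
\[
\cX=(\cZ/\cU)\oplus\cV^\vee,\qquad \cC_\theta=\cX/\{(pw,q\theta w):w\in\cZ\}.
\]
As $p$ is onto, $\cC_\theta\cong\cV^\vee/q\theta(\cU)\cong\cV_\beta^\vee\cong\cV_\beta$. If $\cS^\circ\subset\cZ^\vee$ denotes the annihilator of $\cS$, the quantity to be minimized is
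\[
c(\cS',\cS'')=\dim\cX-\dim p(\cS'')-\dim q\big((\cS')^\circ\big).
\]
For fixed $t$ elements of $\cX$, the submodule generated by them and by the range of $(p,q\theta)$ is the range of a matrix which depends affinely on $\theta$. By \eqref{e:tau}, the minimizers of $\theta\mapsto\tau_t(\cC_\theta)$ therefore form a non-empty Zariski open set. Only finitely many $t$ matter and $\K$ is infinite, so these sets have a non-empty open intersection. It remains to show $\min c=\min_\theta\tau_t(\cC_\theta)$ for each $t$.

\smallskip\noindent\emph{Lower bound.} Let a $t$-pair be given. Since $(\cS')^\circ\cong(\cZ/\cS')^\vee\cong\cZ/\cS'$, there is a homomorphism $\theta$ with kernel $\cS'$ and range $(\cS')^\circ$. Let $w_1,\dots,w_t$ generate $\cS''$ modulo $\cS'$. The submodule of $\cX$ generated by the range of $(p,q\theta)$ and the elements $(pw_i,0)$ contains $p(\cS'')\oplus\{0\}$, and it projects onto $q((\cS')^\circ)$ in the second component. Its codimension is thus at most $c(\cS',\cS'')$. By \eqref{e:tau}, $\tau_t(\cC_\theta)\le c(\cS',\cS'')$.

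\smallskip\noindent\emph{Upper bound.} Both minima are additive over the primary components of $\cZ$. We may thus assume that $\cZ$ is annihilated by a power of an irreducible polynomial. The bijective $\theta$ also form a non-empty Zariski open set, so we can fix a bijective minimizer $\theta$. Write $\cZ=\bigoplus_l\langle e_l\rangle$, and put $\cZ_I=\bigoplus_{l\in I}\langle e_l\rangle$ for a set $I$ of indices.

Since $q\theta$ is onto, the classes of the elements $(pe_l,0)$ generate $\cC_\theta$. One of these classes has the same annihilator as $\cC_\theta$. It generates a direct summand, and factoring it out removes the largest invariant polynomial. Repeating this step, we find a set $J$ of at most $t$ indices such that
\[
\cG=\big\langle(pe_l,q\theta e_l):l\notin J\big\rangle+\big\langle(pe_l,0),\,(0,q\theta e_l):l\in J\big\rangle
\]
has codimension $\tau_t(\cC_\theta)$ in $\cX$. Lemma~\ref{l:split}, applied to these generators, gives a set $I$ disjoint from $J$ with
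\begin{equation}\label{e:G}
\dim\cG\le\dim p(\cZ_{I\cup J})+\dim q\theta(\cZ_{I^c}).
\end{equation}

In general $\theta(\cZ_{I^c})$ is not the annihilator of $\cZ_I$. We correct this by moving the decomposition. A direct sum $\theta_0$ of isomorphisms $\langle e_l\rangle\to\langle e_l\rangle^\vee$ satisfies $\theta_0(\cZ_{I^c})=\cZ_I^\circ$. Define the automorphism $g_1$ of $\cZ$ by $(g_1^\vee)^{-1}=\theta\theta_0^{-1}$. Since $(g\cZ_I)^\circ=(g^\vee)^{-1}\cZ_I^\circ$ for every automorphism $g$, we have $(g_1\cZ_I)^\circ=\theta(\cZ_{I^c})$. Now consider the two conditions
\[
\dim p(g\cZ_{I\cup J})\ge\dim p(\cZ_{I\cup J}),\qquad
\dim q\big((g\cZ_I)^\circ\big)\ge\dim q\theta(\cZ_{I^c})
\]
on an automorphism $g$. Each defines a Zariski open subset of the vector space of module endomorphisms of $\cZ$. The first subset contains the identity and the second contains $g_1$. Hence some $g$ satisfies both. By \eqref{e:G}, the $t$-pair $\cS'=g\cZ_I$, $\cS''=g\cZ_{I\cup J}$ has
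\[
c(\cS',\cS'')\le\dim\cX-\dim\cG=\tau_t(\cC_\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Theorems~\ref{t:ana} and~\ref{t:syn}, the size $(n,r)$ is attainable if and only if \eqref{e:count} holds for a spectral factor with $r$ columns. There is no such factor for $r<\rho$. For $r\ge\rho$, Lemma~\ref{l:pairs} and Theorem~\ref{t:module} show that the least value of $\mu([U,Y,\Phi])$ is $h+\tau_{r-\rho}(\cV_\beta)$, for all $\beta$ in a non-empty Zariski open set independent of $r$. On this set the numbers $d_j(\cV_\beta)=\tau_{j-1}(\cV_\beta)-\tau_j(\cV_\beta)$ are constant.
\end{proof}

\subsection{Consequences}
We first describe the possible shapes of the function $n(\cdot)$.

\begin{cor}\label{c:shape}
In the situation of Theorem~\ref{t:main} the following hold:
\begin{itemize}
\item[\rm(i)] The function $n(\cdot)$ is non-increasing and convex, and it is constant for $r\ge2\rho$.
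\item[\rm(ii)] It is constant unless, for some $\lambda$ with $\Re\lambda>0$, both $\lambda$ and $-\bar\lambda$ are zeros of $[U,Y]$.
\item[\rm(iii)] If $m=\rho=1$ and $g=\gcd(U,Y)$, then $d_1$ is the number of zeros of $\gcd(g,g^\star)$ in the open right half-plane.
\item[\rm(iv)] For any integers $k_1\ge\dots\ge k_m\ge0$, the matrices $U=Y=\diag\big((s^2-1)^{k_j}\big)$ give $\rho=m$ and $d_j=k_j$. In particular, the bound $2\rho$ in {\rm(i)} is sharp.
\end{itemize}
\end{cor}
\begin{proof}
(i) We have $n(r)-n(r+1)=d_{r-\rho+1}$. As a submodule of $\cT$, the module $\cV_\beta$ has $\rho$ generators, so $d_j=0$ for $j>\rho$.

(ii) A generic $\beta$ is non-degenerate and embeds $\cV_\beta$ in $(\cT_+/\cU)^\vee\cong\pi(\cT_+)$. Every eigenvalue $\lambda$ on $\cV_\beta$ is thus a zero of $[U,Y]$. The form $[\cdot,\cdot]$ puts $\cV$ in duality with $\cT_-/(\ker\pi)_-\cong\pi(\cT_-)$, so $-\bar\lambda$ is a zero as well.

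(iii) Here $\cT$ is cyclic, $g$ divides $\Pi$, and $\ker\pi=g\cT$. Hence $\cV$ is the kernel of $g^\star$ on $\cT_+$. For non-degenerate $\beta$, the module $\cV_\beta$ is the common kernel of $g$ and $g^\star$ on $\cT_+$.

(iv) We have $\cT_+=\bigoplus_j\cZ_j$ with $\cZ_j\cong\K[s]/((s-1)^{2k_j})$, and $\cU=\cV=\bigoplus_j(s-1)^{k_j}\cZ_j$. The polynomial $(s-1)^{k_i+k_j}$ annihilates $\cZ_i$ or $\cZ_j$. Every invariant form therefore vanishes on $\cU\times\cV$, and $\cV_\beta=\cV\cong\bigoplus_j\K[s]/((s-1)^{k_j})$.
\end{proof}

\begin{rem}
The trade-off is a feature of indefinite Lagrange structures. A zero of $[U,Y]$ in the open right half-plane produces a trajectory with $a=0$ and exponentially growing $b$. By the power balance, the energy $\frac12\ip x{e_L}$ then tends to $-\infty$. So if the behavior comes from a system with non-negative energy, all $d_j$ vanish by Corollary~\ref{c:shape}(ii).
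\end{rem}

\begin{rem}
The behavior \eqref{e:intro} is the case $m=k_1=1$, $M=0$ of Corollary~\ref{c:shape}(iv), which gives $n(1)=3$ and $n(2)=2$. The controllable behavior with $U=s^2+s+1$, $Y=s^2+4s+1$, $M=0$ has the same $\Pi=4(s^2-1)^2$, and $n(1)=2$. Realizing the two separately with two resistive ports in total requires five states. Their Cartesian product, however, can be realized with size $(4,2)$. Indeed, for the spectral factor
\[
\Phi=\sqrt2\begin{bmatrix}(s-1)^2&(s+1)^2\\(s-1)^2&-(s+1)^2\end{bmatrix}
\]
of the product, the matrix $[U,Y,\Phi]$ has no zeros. Two externally decoupled systems can thus save a state by sharing their resistors. In particular, the $d_j$ are not determined by the uncontrollable modes alone.
\end{rem}

The conversion in \cite{GPPS23} produces a system \eqref{e:desc} of dimension $n+r+\dim\ker\cD+\dim\ker\cL+\dim\ker\cR$, where the kernel of a relation consists of all $f$ such that $(f,0)$ belongs to it. In the absence of smoothness conditions we can now give the least dimension compatible with the port behavior.

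\begin{cor}\label{c:desc}
In the situation of Theorem~\ref{t:main}, let $M=0$, $r\ge\rho$ and
\[
\kappa=\dim\ker\lim_{s\to\infty}\big(U(s)+Y(s)\big)^{-1}Y(s)\le m .
\]
Among all systems \eqref{e:desc} with port behavior $\fB(U,Y,0)$ and $\rank W\le r$, the least dimension of $z_0$ is $n(r)+\kappa$.
\end{cor}
\begin{proof}
Let $D$ be the value of $\Delta^{-1}(Y-U)$ at infinity, so that $\kappa=\dim\ker(I+D)$. For any system as in the statement, Lemma~\ref{l:forms} gives $\rank E_0\ge n(r)$. Take $a_0\in\ker(I+D)$ and a solution with $a=a_0\varphi$, where $\varphi$ is continuous but not $C^1$. By Proposition~\ref{p:std}(ii), $b-Da\in C^1$. Hence $u$ and $y-\sqrt2a_0\varphi$ are $C^1$, and so is the component of $z_0$ orthogonal to $\ker E_0$. The output equation now forces $a_0\in X\ker E_0$, where $X$ is the lower left block of $W+J$. Thus $\dim\ker E_0\ge\kappa$.

For the converse, take \eqref{e:first} for an optimal $\Phi$, so that $E_1$ has order $n(r)$. Let $\cM$ be the space of all $((f,y),(e,u))$ with $-f=A_1e+B_1v$ and $b=V(v-B_1^*e)$, where $v=(a,0)$. It has dimension $n(r)+m$, and $\dim\ker\cM=\kappa$. As in \eqref{e:power}, on $\cM$ the form
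\[
2\Re\big(\ip fe+\ip yu\big)=\|V_1(v-B_1^*e)\|^2
\]
is non-negative and has rank at most $r$. So $\cM$ is maximal monotone. By \cite[Proposition~3.8]{vdSM22}, see also \cite[Section~2]{GPPS23}, it has the form
\[
\cM=\{(Hw-G\lambda,w):G^*w=0,\ \lambda\in\K^\kappa\}.
\]
Compressing $H$ to $\ker G^*$ does not change $\cM$ and makes $H+H^*$ non-negative of rank at most $r$. With $w=(e,u)$, the equations $(-\ddt E_1e,\,y)=Hw-G\lambda$ and $0=G^*w$ form the required system \eqref{e:desc} in the state $z_0=(e,\lambda)$.
\end{proof}

\section{Conclusion, extensions and open problems}\label{s:concl}
We have determined all sizes $(n,r)$ in which the port behavior of a linear geometric pH system can be realized when indefinite Hamiltonians are admitted. At least $\rho$ resistive ports are needed, and the $j$-th port beyond these saves exactly $d_j$ states. The savings are non-increasing and end after at most $\rho$ additional ports. They are subject to no other general restriction.

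Some questions are left open. The numbers $d_j$ are obtained from a generic form, and a closed expression in terms of the position of $\cU$ and $\cV$ in $\cT_+$ would be desirable. Corollary~\ref{c:desc} does not cover behaviors with $\delta(M)>0$. For these, our results give the least rank of $E_0$, but not the least number of algebraic variables. One may also prescribe the numbers of positive and negative squares of the Hamiltonian separately and ask which pairs are attainable for given $r$.

Finally, Theorem~\ref{t:module} makes no reference to the imaginary axis. It may therefore also be useful for discrete-time systems, where the unit circle takes the role of this axis and the modes at zero and at infinity require separate attention.

\begin{thebibliography}{BMXZ18}
\bibitem[AV73]{AV73} B.~D.~O. Anderson and S.~Vongpanitlerd. \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
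\bibitem[BMXZ18]{BMXZ18} C.~Beattie, V.~Mehrmann, H.~Xu, and H.~Zwart. Linear port-Hamiltonian descriptor systems. \emph{Math. Control Signals Systems}, 30:17, 2018.
\bibitem[CWB03]{CWB03} M.~K. \c{C}aml{\i}bel, J.~C. Willems, and M.~N. Belur. On the dissipativity of uncontrollable systems. In \emph{Proc. 42nd IEEE Conference on Decision and Control}, 2003.
\bibitem[FR26]{FR26} A.~Fischer and T.~Reis. Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces. arXiv:2611.06080, 2026.
\bibitem[GLR82]{GLR82} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.
\bibitem[GPPS23]{GPPS23} H.~Gernandt, F.~Philipp, T.~Preuster, and M.~Schaller. On the equivalence of geometric and descriptor representations of linear port-Hamiltonian systems. arXiv:2305.08270, 2023.
\bibitem[HB21]{HB21} T.~H. Hughes and E.~H. Branford. Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day. arXiv:2102.08855, 2021.
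\bibitem[Hug17]{Hug17} T.~H. Hughes. A theory of passive linear systems with no assumptions. \emph{Automatica}, 86:87--97, 2017.
\bibitem[Hug18]{Hug18} T.~H. Hughes. On the internal signature and minimal electric network realizations of reciprocal behaviors. arXiv:1804.01489, 2018.
\bibitem[Kai80]{Kai80} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem[Mur00]{Mur00} K.~Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem[PB08]{PB08} D.~Pal and M.~N. Belur. Dissipativity of uncontrollable systems, storage functions, and Lyapunov functions. \emph{SIAM J. Control Optim.}, 47:2930--2966, 2008.
\bibitem[Pol97]{Pol97} J.~W. Polderman. Proper elimination of latent variables. \emph{Systems Control Lett.}, 32:261--269, 1997.
\bibitem[PW98]{PW98} J.~W. Polderman and J.~C. Willems. \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
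\bibitem[vdSM18]{vdSM18} A.~van der Schaft and B.~Maschke. Generalized port-Hamiltonian DAE systems. \emph{Systems Control Lett.}, 121:31--37, 2018.
\bibitem[vdSM22]{vdSM22} A.~van der Schaft and V.~Mehrmann. Linear port-Hamiltonian DAE systems revisited. arXiv:2211.06676, 2022.
\bibitem[Wil71]{Wil71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.
\bibitem[Wil72]{Wil72} J.~C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.
\bibitem[Wil04]{Wil04} J.~C. Willems. Hidden variables in dissipative systems. In \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.
\bibitem[Yak70]{Yak70} V.~A. Yakubovich. Factorization of symmetric matrix polynomials. \emph{Dokl. Akad. Nauk SSSR}, 194:532--535, 1970.
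\bibitem[You61]{You61} D.~C. Youla. On the factorization of rational matrices. \emph{IRE Trans. Inform. Theory}, 7:172--189, 1961.
\end{thebibliography}

\end{document}
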